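# Quantum memory thresholds for learning stabilizers with local noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bittel, Eisert, Gong, Mele and Schatzki learn stabilizer states from linearly many copies without quantum memory. Schubr obtains nearly linearly many copies under diagonal noise that keeps every stabilizer expectation above a floor. Independent noise on each qubit violates that floor, and we determine the quantum memory it requires. Let the target be a uniformly random $n$-qubit stabilizer state, with depolarizing error rate $p$ on every qubit. The memory needed to learn it from subexponentially many copies is $\Theta(n)$ qubits for $0<p<p_B\approx0.1015$ and $\Theta(n^2)$ qubits for $p_B<p<p_H\approx0.1893$. Above the hashing bound $p_H$, no amount of memory is enough. In both learnable phases $O(n)$ copies suffice. The lower bounds are unconditional and allow arbitrary adaptive operations, indefinitely coherent quantum memory and unlimited classical memory. Bell sampling therefore has exactly the optimal noise threshold among all learners with $o(n^2)$ qubits. The proof reduces the moments of a noisy stabilizer state to syndrome entropies of self-orthogonal codes, and then uses a stopped expansion to handle persistent memory.

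**Keywords.** stabilizer states; quantum learning; quantum memory; depolarizing noise; Bell sampling; hashing bound.

**2020 Mathematics Subject Classification.** 81P68, 68Q32, 81P45, 94A17.

## 1 Models and main results

There are two natural ways to learn a noisy stabilizer state. A learner that stores $O(n)$ copies can test candidate stabilizer groups coherently, and faces only the error of each separate copy. Bell sampling stores a single copy, but each outcome contains the sum of two errors. We show that every learner with $o(n^2)$ qubits of memory pays for this doubled noise.

Without noise, no quantum memory is needed [2]. Schubr [1] shows that memory also remains unnecessary for states diagonal in the stabilizer basis, provided all target-signed expectations are at least $2^{-(\log n)^\gamma}$ for a fixed $\gamma<1$. Local depolarization keeps these expectations positive but makes them exponentially small. For this noise, [1, Section 6] treats targets with bounded-weight generators. What does it take to learn a typical stabilizer state when every qubit is noisy?

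Let $V=(\mathbb F_2^2)^n$ label the Hermitian Paulis $W_v$. Fix a known probability law $\nu$ on $\mathbb F_2^2$ with four positive masses. The target $\psi$ is the projector onto a uniformly random $n$-qubit stabilizer state, and the learner receives independent copies of

$$\rho_\psi=\sum_{e\in V}\nu^{\otimes n}(e)\,W_e\psi W_e. \tag{1}$$

Depolarizing noise is the law $\nu_p=(1-p,p/3,p/3,p/3)$, with $0<p\le3/4$. Logarithms and the Shannon entropy $H$ have base two. Constants may depend on $\nu$, and $n$ is always sufficiently large.

A *learner with $Q$ qubits* holds a $Q$-qubit register and an unlimited classical record. At each step it applies a quantum instrument, chosen from the record, to the register and one fresh copy. The instrument returns a new $Q$-qubit register and one of finitely many classical outcomes, which is appended to the record. Workspace and computation within a step are unrestricted, and the register is never required to be reset. The output is a function of the final record.

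Write $P_\sigma$ for the law of the final record when every copy is $\sigma$. Put $\tau=I/2^n$ and

$$\mathrm{Adv}=\mathbb E_\psi\,\|P_{\rho_\psi}-P_\tau\|_1. \tag{2}$$

Any state described by the output has expected fidelity at most $2^{-n}+\mathrm{Adv}$ with $\psi$. We use two terms.

- $Q$ qubits **suffice** if some learner with $Q$ qubits uses $O(n)$ copies and identifies $\psi$ exactly with probability $1-2^{-\Omega(n)}$.
- $Q$ qubits **fail** if, for a constant $c'>0$, every learner with $Q$ qubits and at most $2^{c'n}$ copies has $\mathrm{Adv}\le2^{-c'n}$.

A failing learner cannot even distinguish its input from the maximally mixed state. Define $p_H,p_B\in(0,3/4)$ by

$$H(\nu_{p_H})=1,\qquad H(\nu_{p_B}*\nu_{p_B})=1, \tag{3}$$

where $*$ is convolution. Convolution multiplies the parameters $1-4p/3$, so $p_B=\frac34\big(1-\sqrt{1-4p_H/3}\big)$. Numerically, $p_B\approx0.1015$ and $p_H\approx0.1893$.

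**Theorem 1.1** (Three memory phases)**.** *Let $\nu=\nu_p$. There is a constant $c=c(p)>0$ for which the following hold.*

1. *If $0<p<p_B$, then $n$ qubits suffice and $cn$ qubits fail.*
2. *If $p_B<p<p_H$, then $O(n^2)$ qubits suffice and $cn^2$ qubits fail.*
3. *If $p_H<p\le3/4$, then unlimited quantum memory fails.*

The $O(n)$ copy count is optimal by Holevo's bound, since there are $2^{\Theta(n^2)}$ targets. For general Pauli noise put

$$J(\nu)=\sup_{0<s\le1}\ \min_\mu\ \big\{H(\nu*\mu)+s\,(H(\nu)-H(\mu))\big\}, \tag{4}$$

where $\mu$ ranges over probability laws on $\mathbb F_2^2$.

**Theorem 1.2** (General Pauli noise)**.** *For each $\nu$ there is a constant $c>0$ for which the following hold.*

- *(a) If $H(\nu*\nu)<1$, then $n$ qubits suffice.*
- *(b) If $H(\nu)<1$, then $O(n^2)$ qubits suffice.*
- *(c) In every case, $cn$ qubits fail.*
- *(d) If $J(\nu)>1$, then $cn^2$ qubits fail.*
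- *(e) If $H(\nu)>1$, then unlimited quantum memory fails.*

Part (d) is the main result. Lemma 3.2 shows that $J(\nu_p)>1$ for all $p>p_B$, so Theorem 1.2 implies Theorem 1.1.

The quadratic phase also occurs for other noise laws. Put $\lambda=1-4\min_u\nu(u)$, and suppose $\nu$ is not uniform. Then $\nu$ contains the uniform law with weight $1-\lambda$, and concavity gives $H(\nu*\mu)\ge\lambda H(\mu)+2(1-\lambda)$. Taking $s=\lambda$ yields $J(\nu)\ge H(\nu)+(1-\lambda)(2-H(\nu))$. Every law with $\lambda\le H(\nu)<1$ thus needs $\Theta(n^2)$ qubits.

**Corollary 1.3** (Batch size)**.** *Consider adaptive learners that measure at most $k$ copies jointly and keep only classical data between batches. The least $k$ permitting recovery with constant probability from $2^{o(n)}$ copies is $2$ for $0<p<p_B$, and is $\Theta(n)$ for $p_B<p<p_H$.*

*Proof.* Such a learner needs at most $(k-1)n$ qubits. The two learners of Section 6 use batches of size at most $2$ and $O(n)$, respectively. □

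### 1.1 Relationship to earlier work

Stabilizer learning by Bell sampling is due to Montanaro [4]. The noise-tolerant learners of [1, 2, 5, 6, 7] rely on high or nonnegligible target fidelity, global depolarization, or low-weight generators. A typical input (1) has none of these properties. Arunachalam, Bravyi, Dutt and Yoder [3, Theorem 11] show that local depolarization forces exponentially many copies for *worst-case* stabilizer states. Our upper bounds show that below $p_H$ it is enough to exclude an exponentially small fraction of targets.

Arunachalam and Schatzki [8] study noiseless stabilizers with at most $n$ qubits of memory, where the tradeoffs are polynomial. The exponential separations of [9] also concern memories smaller than one copy. Li, Ye and Deng [10] construct families on which Bell tests retain an advantage under local noise, with a memory bound linear in the number of data qubits. Theorem 1.2(c) is a bound of this known kind.

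Lower bounds for larger batches are known for coset states [11] and for the constructed tasks of [12, 13]. Chen, Cotler, Huang and Li [12, Section IV] point out that persistent memory is a stronger model than batches. A memory hierarchy for an estimation problem on pure states appears in [14]. The quadratic bounds for parity learning of Raz [15] and Wu [16] count classical storage as well, whereas here it is free. We know of no earlier superlinear memory bound, or exact memory threshold, for stabilizer learning.

Bounding the second moment of each outcome probability follows [11, 12]. The moment formula is due to Gross, Nezami and Walter [17]. Its Pauli form is developed in [18], and counting its terms by rank appears in [8]. Lemma 3.2 is an inequality of the Wyner–Ziv and Witsenhausen type [19, 20]. Lemma 6.1 builds on the random-coding argument behind the hashing bound [21]. The main new steps are the product-state bound of Lemma 4.2, its combination with syndrome entropy in Proposition 4.3, and the passage to persistent memory in Section 5.

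## 2 Conventions and external inputs

Let $S\le V$ be the unsigned Lagrangian of $\psi$, and let $G_v=\pm W_v$, $v\in S$, be its stabilizers. Let $|v|$ count the nonzero sites of $v$. Every nontrivial Fourier coefficient of $\nu$ has modulus at most $\lambda=1-4\min\nu<1$. Hence

$$\rho_\psi=2^{-n}\sum_{v\in S}f(v)G_v,\qquad f(0)=1,\quad |f(v)|\le\lambda^{|v|}, \tag{5}$$

where $f$ does not depend on $\psi$. Put $\Delta=\rho_\psi-\tau$.

**Proposition 2.1** (Stabilizer moments [17, Theorem 5.3])**.** *Let $\Sigma_t$ consist of the $t$-dimensional subspaces $L\le\mathbb F_2^t\oplus\mathbb F_2^t$ that contain the all-ones vector and in which every $(x,y)$ has Hamming weights satisfying $\mathrm{wt}(x)\equiv\mathrm{wt}(y)\pmod4$. Put $\Omega_L=\sum_{(x,y)\in L}|x\rangle\langle y|$. Then*

$$\mathbb E\,\psi^{\otimes t}=z_t^{-1}\sum_{L\in\Sigma_t}\Omega_L^{\otimes n},\qquad z_t=2^n\prod_{i=0}^{t-2}(2^n+2^i)\ge2^{nt}. \tag{6}$$

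*Each factor $\Omega_L$ acts on the $t$ copies of one site.*

Write $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$. This is multiplicative under tensor products and nondecreasing under channels. For probability laws it is $\sum_x\sqrt{\pi(x)\pi'(x)}$.

**Proposition 2.2** (Discrimination [22])**.** *For $M$ equiprobable states $\sigma_i$, the pretty good measurement has average error at most $M^{-1}\sum_{i\ne k}F(\sigma_i,\sigma_k)$.*

For classical laws we also use the Bhattacharyya bound: under hypothesis $i$, maximum likelihood errs with probability at most $\sum_{k\ne i}F(\pi_i,\pi_k)$.

**Proposition 2.3** (Bonami's lemma [23, Chapter 9])**.** *A real function $g$ on $\mathbb F_2^m$ of Fourier degree at most $k$ satisfies $\mathbb Eg^4\le9^k(\mathbb Eg^2)^2$.*

Conditioned on containing a given $i$-dimensional isotropic space, $S$ contains any fixed vector outside that space with probability $0$ or $1/(2^{n-i}+1)$. This follows from transitivity of the symplectic group. Let $\mathcal G$ be the event that every nonzero $v\in S$ has $|v|\ge n/10$. At most $2^{nH(\nu_{0.1})}\le2^{2n/3}$ vectors have smaller weight, so

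$$\mathbb P(\mathcal G^c)\le2^{-n/3}. \tag{7}$$

A *$Q$-instrument* $\Lambda$ is a finite family of completely positive maps $\Lambda_y$ into $Q$ qubits whose sum preserves trace. Put $\|\Lambda(Y)\|_1=\sum_y\|\Lambda_y(Y)\|_1$, which is at most $\|Y\|_1$ for Hermitian $Y$. Instruments below never depend on $\psi$.

**Lemma 2.4** (Cost of a quantum output)**.** *Let $Y$ be a random Hermitian operator on $N$ qubits. Suppose that $\mathbb E|2^N\mathrm{Tr}(\phi Y)|^2\le\eta^2$ for every state $\phi$. Then every fixed $Q$-instrument satisfies $\mathbb E\|\Lambda(Y)\|_1\le2^Q\eta$.*

*Proof.* Put $w_y=2^{-N}\mathrm{Tr}\,\Lambda_y^*(I)$, so that $\sum_yw_y=1$. For a $Q$-qubit Pauli $W$, apply the hypothesis to the two positive operators $\Lambda_y^*((I\pm W)/2)$. This shows that $\mathrm{Tr}(W\Lambda_y(Y))$ has $L^2$ norm at most $\eta w_y$. Every Hermitian $M$ on $Q$ qubits obeys $\|M\|_1^2\le2^Q\mathrm{Tr}M^2=\sum_W(\mathrm{Tr}\,WM)^2$. The sum has $4^Q$ terms, so $\mathbb E\|\Lambda_y(Y)\|_1\le2^Q\eta w_y$. □

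## 3 Syndrome entropy of self-orthogonal codes

A binary code $R\le\mathbb F_2^N$ is *self-orthogonal* if $R\le R^\perp$. Fix a generator matrix $\Gamma_R$ with $h=\dim R$ rows. The $2h$ observables $Z^a,X^a$, for rows $a$, commute. A Pauli error $e\in(\mathbb F_2^2)^N$ shifts their joint outcome by the syndrome $\Gamma_Re\in(\mathbb F_2^2)^h$. Bell sampling is the case where $R$ is a direct sum of copies of $\{00,11\}$.

**Lemma 3.1** (One bit per check)**.** *If $J(\nu)>1$, there is $q\in(1,2]$ with the following property. For every $N$ and every self-orthogonal $R\le\mathbb F_2^N$, the law $\pi_R$ of $\Gamma_Re$, $e\sim\nu^{\otimes N}$, satisfies*

$$\sum_x\pi_R(x)^q\le2^{-(q-1)\dim R}. \tag{8}$$

*Proof.* Choose $s$ for which the minimum in (4) exceeds one. For small $\xi>0$ set $1/q=1-\xi$ and $1/q'=1-s\xi$, so that $1<q'\le q$. With counting-measure norms, let

$$K=\max_\mu\|\nu*\mu\|_q/\|\mu\|_{q'}.$$

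Rényi entropy satisfies $\log\|\mu\|_q=-(1-1/q)H_q(\mu)$. Therefore

$$-\xi^{-1}\log(K\|\nu\|_{q'})=\min_\mu\big\{H_q(\nu*\mu)+s(H_{q'}(\nu)-H_{q'}(\mu))\big\}.$$

As $\xi\to0$, the Rényi entropies converge to $H$ uniformly on the simplex, by Dini's theorem. Fix $\xi\le1/2$ so small that $K\|\nu\|_{q'}\le2^{-\xi}$.

For every nonnegative $g$ on $(\mathbb F_2^2)^h$ we have $\|\nu^{\otimes h}*g\|_q\le K^h\|g\|_{q'}$. This is the usual tensorization: apply the one-site bound to one coordinate at a time, and exchange the two norms by Minkowski's inequality, using $q'\le q$.

After row operations and a column permutation, $\Gamma_R=[\,I\mid M\,]$. Self-orthogonality gives $MM^T=I$, so $M$ has rank $h$ and contains an invertible $h\times h$ submatrix $A$. The syndrome is thus $e'+Ae''$ plus an independent term, where $e',e''$ are independent with law $\nu^{\otimes h}$. Adding an independent term does not increase the $q$-norm of a law. The law of $Ae''$ is a rearrangement of $\nu^{\otimes h}$. Hence $\|\pi_R\|_q\le K^h\|\nu\|_{q'}^h\le2^{-\xi h}$. Since $q\xi=q-1$, this is (8). □

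**Lemma 3.2** (The depolarizing threshold)**.** *If $p_B<p\le3/4$, then $J(\nu_p)>1$.*

*Proof.* Put $\nu_B=\nu_{p_B}$. We find $s\in(0,1)$ such that

$$H(\nu_B*\mu)\ge1+s\,(H(\mu)-H(\nu_B))\quad\text{for all }\mu. \tag{9}$$

This is enough. Indeed, $\nu_p$ is a convolution of $\nu_B$ with another law, so $H(\nu_p*\mu)\ge H(\nu_B*\mu)$. Then $J(\nu_p)\ge1+s(H(\nu_p)-H(\nu_B))>1$.

Let $a=p_B/3$ and $b=1-4a$. Convolution with $\nu_B$ sends each mass $x$ to $bx+a$, and $ba+a=p_H/3$. Define

$$\ell(y)=\ln\frac{1-3y}{y}\quad(0<y<1/3),\qquad s=b\,\frac{\ell(ba+a)}{\ell(a)}.$$

From $0.18<p_H<0.2$ we get $b>0.856$, $a<0.036$ and $0.06<ba+a<1/4$. Since $\ell$ decreases and vanishes at $1/4$, we have $0<s/b<\ell(0.06)/\ell(0.036)<0.82$. Thus $0<s<b^2$.

In natural units, $H(\nu_B*\mu)-sH(\mu)=\sum_u\varphi(\mu(u))$, where

$$\varphi(x)=sx\ln x-(bx+a)\ln(bx+a).$$

A minimizer is interior because $\varphi'(0^+)=-\infty$. The sign of $\varphi''(x)$ is that of $sa-b(b-s)x$. So $\varphi$ is strictly convex up to some $x_0$ and strictly concave beyond it. At a minimizer, at most one mass exceeds $x_0$, since two such masses could be moved apart. All masses at most $x_0$ are equal, since unequal ones could be averaged. Up to order, the minimizer is therefore $(1-3y,y,y,y)$ with $0<y\le1/4$.

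Put $g(y)=\varphi(1-3y)+3\varphi(y)$ and $\bar y=by+a$. Then

$$\tfrac13g'(y)=b\,\ell(\bar y)-s\,\ell(y),\qquad \tfrac13g''(y)=\frac{s}{y(1-3y)}-\frac{b^2}{\bar y(1-3\bar y)}.$$

The zeros of $g''$ are roots of a nonzero polynomial of degree at most two. By Rolle's theorem, $g'$ has at most three zeros in $(0,1/3)$. Two of them are $a$ and $1/4$. Since $g''(1/4)=48(s-b^2)<0$ and $g'(y)\to+\infty$ as $y\to1/3$, a third lies in $(1/4,1/3)$. Also $g'(0^+)=-\infty$, and $g'$ is positive just below $1/4$. Hence $g'<0$ on $(0,a)$ and $g'>0$ on $(a,1/4)$.

The minimum is attained at $y=a$, that is, at $\mu=\nu_B$. Now (3) gives (9). □

## 4 Stabilizer moments on noisy product states

We first put the operators in (6) into a form that is preserved by erasure. Call $(D,\beta)$ *admissible* if $D$ is a binary linear code and $\beta$ is a bilinear form on $D$ with $\beta(a,b)+\beta(b,a)=a\cdot b$. Define

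$$\Omega(D,\beta)=|D|^{-1}\sum_{a,b\in D}(-1)^{\beta(a,b)}X^aZ^b. \tag{10}$$

Summing over $b$ shows that this matrix has entries zero and one. Its $(x,y)$ entry is one exactly when

$$a=x+y\in D\quad\text{and}\quad y\cdot b=\beta(a,b)\ \text{ for all }b\in D. \tag{11}$$

By admissibility, the last equation is equivalent to $x\cdot b=\beta(b,a)$.

**Lemma 4.1** (Pauli form)**.** *For $L\in\Sigma_t$ there is an admissible pair with $\Omega_L=\Omega(D_L,\beta_L)$. At most $2^{2tm}$ spaces $L$ have $\dim D_L=m$.*

*Proof.* Polarizing the weight condition gives $x\cdot x'=y\cdot y'$ for $(x,y),(x',y')\in L$. Since $\dim L=t$, the space $L$ is self-dual. Let $D_L=\{x+y:(x,y)\in L\}$. By self-duality, $(y,y)\in L$ exactly when $y\in D_L^\perp$. For $a\in D_L$, the vectors $y$ with $(y+a,y)\in L$ therefore form a coset of $D_L^\perp$.

Set $\beta_L(a,b)=y\cdot b$ for any such $y$. This is well defined and bilinear. The identity $(y+a)\cdot(y'+b)=y\cdot y'$ gives admissibility, and (11) describes $L$. There are at most $2^{tm}$ choices of $D_L$ and $2^{m^2}$ choices of the form. □

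For a self-orthogonal code $R$, let $\Pi_{R,x}$ be the joint eigenprojectors of its observables. The all-plus projector is $\Pi_R=|R|^{-2}\sum_{a,b\in R}X^aZ^b$. For a positive operator $\sigma$, put

$$\|\sigma\|_R=2^{\dim R}\max_x\mathrm{Tr}(\Pi_{R,x}\sigma).$$

The operators (10) can have exponentially large norm. The next lemma shows that on a product state they can be large only when some self-orthogonal code, within one factor, has a concentrated syndrome.

**Lemma 4.2** (Product-state bound)**.** *For every admissible pair with $D\le\mathbb F_2^N\oplus\mathbb F_2^N$ there are self-orthogonal codes $R_1,\dots,R_4\le\mathbb F_2^N$ such that all positive operators $\sigma,\sigma'$ on $N$ qubits satisfy*

$$\big|\mathrm{Tr}[\Omega(D,\beta)(\sigma\otimes\sigma')]\big|^2\le\|\sigma\|_{R_1}\|\sigma'\|_{R_2}\|\sigma\|_{R_3}\|\sigma'\|_{R_4}. \tag{12}$$

*Proof.* Write $\Omega=\Omega(D,\beta)$. Let $K$ and $K'$ be the left and right kernels of $\beta$. They have the same dimension $h$, and admissibility makes each of them self-orthogonal.

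By (11), each nonzero column of $\Omega$ is the indicator of a coset of $K$. Every $x$ in that coset satisfies $x\cdot b=\beta(b,a)=0$ for $b\in K$. The column is thus fixed by $X^b$ and $Z^b$ for $b\in K$. Symmetrically, each nonzero row is the indicator of a coset of $K'$ orthogonal to $K'$. Hence $\Omega=\Pi_K\Omega\Pi_{K'}$. All row and column sums are at most $2^h$, so $\|\Omega\|\le2^h$. Cauchy–Schwarz gives

$$\big|\mathrm{Tr}[\Omega(\sigma\otimes\sigma')]\big|^2\le2^h\mathrm{Tr}[\Pi_K(\sigma\otimes\sigma')]\cdot2^h\mathrm{Tr}[\Pi_{K'}(\sigma\otimes\sigma')].$$

We bound the first factor by $\|\sigma\|_{R_1}\|\sigma'\|_{R_2}$. The same argument for $K'$ supplies $R_3,R_4$.

Let $M$ be the projection of $K$ to the first summand, and set

$$R_1=M\cap M^\perp,\qquad R_2=\{b:(0,b)\in K\}.$$

Both codes are self-orthogonal. Write $k,r_1,r_2$ for the dimensions of $M,R_1,R_2$, so that $h=k+r_2$. The operator $A=\mathrm{Tr}_2[\Pi_K(I\otimes\sigma')]$ is positive. It belongs to the algebra $\mathcal A$ generated by $X^a,Z^a$ for $a\in M$. Only terms that are the identity on the first factor contribute to its trace, so

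$$2^{-N}\mathrm{Tr}A=4^{-k}\,\mathrm{Tr}(\Pi_{R_2}\sigma')\le2^{-2k-r_2}\|\sigma'\|_{R_2}.$$

The label space $M\oplus M$ of $\mathcal A$ has symplectic radical $R_1\oplus R_1$. After a Clifford conjugation, $\mathcal A$ is therefore generated by $Z$ on each of $2r_1$ qubits and by all Paulis on $k-r_1$ further qubits. Each minimal projector of $\mathcal A$ has trace $2^{N-k-r_1}$ and lies below some $\Pi_{R_1,x}$. Expand $A$ as a nonnegative combination of minimal projectors. This gives

$$\mathrm{Tr}(A\sigma)\le2^{k+r_1-N}\,\mathrm{Tr}A\cdot2^{-r_1}\|\sigma\|_{R_1}\le2^{-h}\|\sigma\|_{R_1}\|\sigma'\|_{R_2}.\qquad\square$$

A Pauli on $j$ copies is labelled by a binary $2n\times j$ matrix with one column per copy. For $C\le\mathbb F_2^j$, let the linear map $\mathcal P_C$ keep the Paulis whose row space equals $C$ and delete the others. Let $\mathcal T_C$ keep those whose row space is contained in $C$. The map $\mathcal T_C$ is a channel, namely conjugation by a uniformly random Pauli with all rows in $C^\perp$. If $r=\dim C$, Möbius inversion on subspaces gives

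$$\mathcal P_C=\sum_{C'\le C}\mu_{C'}\mathcal T_{C'},\qquad\sum_{C'\le C}|\mu_{C'}|=\prod_{i=0}^{r-1}(1+2^i)\le2^{r^2}. \tag{13}$$

Here $\mu_{C'}=(-1)^i2^{i(i-1)/2}$ when $C'$ has codimension $i$ in $C$, and the product is the Gaussian binomial theorem. These maps and all Pauli channels are diagonal in the Pauli basis with real multipliers. They commute and are self-adjoint.

**Proposition 4.3** (Decay in the rank)**.** *If $J(\nu)>1$, there is $\gamma\in(0,1)$ with the following property. For $j\le\gamma n/8$, every $C\le\mathbb F_2^j$ of dimension $r\ge1$ and every $Q$-instrument satisfy*

$$\mathbb E_\psi\big\|\Lambda\big(\mathcal P_C(\rho_\psi^{\otimes j})\big)\big\|_1\le2^{Q-\gamma nr}. \tag{14}$$

*Proof.* Write $\nu=(1-\delta)\nu'+\delta\,\mathrm{Unif}$ with $\delta>0$ small. For fixed $s$, the minimum in (4) is continuous in $\nu$, so we may assume $J(\nu')>1$. Take $q$ and the laws $\pi_R$ from Lemma 3.1 applied to $\nu'$. Set

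$$\varepsilon=\delta/16,\qquad\kappa=(q-1)\varepsilon\le\varepsilon,\qquad\gamma=\kappa/2,\qquad N=nj.$$

Thus $r\le j\le\kappa n/16$. The noise on the $N$ qubits consists of an error $e\sim\nu'^{\otimes N}$ followed by a channel $\mathcal E$ that replaces the qubits in a random set $E$ by maximally mixed ones. Each qubit lies in $E$ independently with probability $\delta$.

*Erasure.* Let $L\in\Sigma_{2j}$ and $m=\dim D_L$. The operator $\Omega_L^{\otimes n}$ has the form (10) with code $D_L^{\oplus n}$ and form $\beta_L^{\oplus n}$. Let $D_{L,E}$ be the subcode that vanishes on $E$ in both groups of $j$ copies, with the restricted form $\beta_{L,E}$. Erasure deletes every Pauli that touches $E$, so

$$(\mathcal E\otimes\mathcal E)(\Omega_L^{\otimes n})=u_{L,E}\,\Omega(D_{L,E},\beta_{L,E}),\qquad u_{L,E}=2^{-nm}|D_{L,E}|.$$

Some $m$ coordinates are linearly independent functions on $D_L$, and at least $m/2$ of them belong to one group of copies. At each site these latter coordinates are erased independently, and each erasure imposes an independent constraint. Therefore

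$$\mathbb E_E\,u_{L,E}\le(1-\delta/2)^{nm/2}\le2^{-4\varepsilon nm}. \tag{15}$$

*Truncation.* Fix $E$. Lemma 4.2 assigns four self-orthogonal codes to each pair $(D_{L,E},\beta_{L,E})$. Call $e$ *spread* if, for every $L$ with $m=\dim D_L\ge r$ and each of its four codes $R$,

$$\pi_R(\Gamma_Re)\le2^{-\dim R+\varepsilon nm}. \tag{16}$$

Apply Markov's inequality to $\pi_R(\Gamma_Re)^{q-1}$. By (8), a single condition (16) is violated with probability at most $2^{-\kappa nm}$. Lemma 4.1 then gives

$$\mathbb P(e\text{ is not spread})\le\sum_{m\ge r}4\cdot2^{4jm-\kappa nm}\le8\cdot2^{-3\kappa nr/4}.$$

Let $\mathcal N(\phi)=\sum_{e\text{ spread}}\nu'^{\otimes N}(e)W_e\phi W_e$. This map depends on $E$ but not on $\psi$. Put $Y_E=\mathcal P_C\mathcal E\mathcal N(\psi^{\otimes j})$. By (13),

$$\big\|\mathcal P_C(\rho_\psi^{\otimes j})-\mathbb E_EY_E\big\|_1\le8\cdot2^{r^2-3\kappa nr/4}\le8\cdot2^{-11\kappa nr/16}. \tag{17}$$

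Consider any state $\phi$ and any code $R$ in (16). The syndrome weights of $\mathcal N(\phi)$ are the convolution of the syndrome law of $\phi$ with the subprobability law of $\Gamma_Re$ on spread errors. Every atom of the latter obeys the bound in (16). Hence

$$\|\mathcal N(\phi)\|_R\le2^{\varepsilon nm}. \tag{18}$$

*Second moment.* For a state $\phi$, self-adjointness and (6) give

$$\mathbb E_\psi|2^N\mathrm{Tr}(\phi Y_E)|^2\le\sum_{L\in\Sigma_{2j}}\Big|\mathrm{Tr}\big[\Omega_L^{\otimes n}\,(\mathcal P_C\mathcal E\mathcal N\phi)^{\otimes2}\big]\Big|.$$

Every Pauli in $\Omega_L^{\otimes n}$ has all its rows in $D_L$, so its first $j$ columns have rank at most $\dim D_L$. The terms with $\dim D_L<r$ therefore vanish.

In each remaining term, expand both maps $\mathcal P_C$ by (13) and move both erasures onto $\Omega_L^{\otimes n}$. The resulting traces have the form

$$u_{L,E}\,\mathrm{Tr}\big[\Omega(D_{L,E},\beta_{L,E})\,\big(\mathcal N(\mathcal T_{C'}\phi)\otimes\mathcal N(\mathcal T_{C''}\phi)\big)\big].$$

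Both $\mathcal T_{C'}\phi$ and $\mathcal T_{C''}\phi$ are states. By (12) and (18), this expression has modulus at most $u_{L,E}2^{2\varepsilon nm}$. Uniformly in $\phi$, the second moment is thus at most

$$\eta_E^2:=2^{2r^2}\sum_{L:\,\dim D_L\ge r}u_{L,E}\,2^{2\varepsilon n\dim D_L}.$$

Lemma 4.1 and (15) give

$$\mathbb E_E\,\eta_E^2\le2^{2r^2}\sum_{m\ge r}2^{4jm-2\varepsilon nm}\le2\cdot2^{-13\kappa nr/8}.$$

Apply Lemma 2.4 to $Y_E$ for each $E$, average over $E$, and add (17). The left side of (14) is at most $10\cdot2^{Q-11\kappa nr/16}$, which is at most $2^{Q-\gamma nr}$ for large $n$. □

## 5 Persistent memory and the stopped expansion

Assume $J(\nu)>1$ throughout this section. We first turn decay in the rank into decay in the number of copies.

**Lemma 5.1** (Decay in the number of copies)**.** *There is $\alpha>0$ such that, for $1\le j\le\gamma n/8$ and every $Q$-instrument,*

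$$\mathbb E_\psi\big[\mathbf 1_{\mathcal G}\,\|\Lambda(\Delta^{\otimes j})\|_1\big]\le2^{Q-\alpha nj}. \tag{19}$$

*Proof.* By (5), $\Delta^{\otimes j}$ consists of the Pauli terms of $\rho_\psi^{\otimes j}$ with no zero column. Hence

$$\Delta^{\otimes j}=\sum_C\mathcal P_C(\rho_\psi^{\otimes j}),$$

where $C$ ranges over subspaces on which no coordinate vanishes identically. At most $2^{jr}$ of them have dimension $r$. Choose $\omega\in(0,1]$ with $\lambda^{1/10}\le2^{-\omega}$.

On $\mathcal G$, each such Pauli term has trace norm at most $\lambda^{nj/10}\le2^{-\omega nj}$. At most $2^{nr}$ tuples in $S^j$ have a given row space of dimension $r$, because $r$ fixed columns determine the others. The ranks $r\le\omega j/4$ therefore contribute at most

$$\sum_{1\le r\le\omega j/4}2^{jr+nr-\omega nj}\le2\cdot2^{-\omega nj/2}.$$

By Proposition 4.3, the larger ranks contribute at most

$$\sum_{r>\omega j/4}2^{jr+Q-\gamma nr}\le2\cdot2^{Q-\gamma\omega nj/8}.$$

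Take $\alpha=\gamma\omega/16$. □

Now consider a learner that uses $T$ copies. Its record law is a linear function of the $T$-copy input. Expand $\rho_\psi^{\otimes T}=(\tau+\Delta)^{\otimes T}$, and group the terms with at least $j$ factors $\Delta$ by the positions of the first $j$. This gives the exact identity

$$\rho_\psi^{\otimes T}-\tau^{\otimes T}=\sum_{1\le|A|<j}\Delta_A+\sum_{|A|=j}\Delta_A^+, \tag{20}$$

where $A\subseteq\{1,\dots,T\}$. The operator $\Delta_A$ has $\Delta$ at the positions in $A$ and $\tau$ elsewhere. The operator $\Delta_A^+$ agrees with it up to position $\max A$ and has $\rho_\psi$ at every later position.

For a term $\Delta_A$, absorb the fixed inputs $\tau$ into the learner and discard its final register. The result is a $0$-instrument on $|A|$ copies. Lemma 5.1 applies with $Q=0$, however much memory was used internally.

For a term $\Delta_A^+$, stop the learner just after position $\max A$. With the inputs $\tau$ absorbed, the steps so far form a $Q$-instrument on $j$ copies, whose outcome is the current record. The remaining steps, fed with copies of $\rho_\psi$, form a channel on the record and register. That channel depends on $\psi$, but it cannot increase trace norm. So Lemma 5.1 bounds this term too, at the price $2^Q$.

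Together with (7), these two cases give

$$\mathrm{Adv}\le2^{1-n/3}+\sum_{i=1}^{j-1}(T2^{-\alpha n})^i+2^Q(T2^{-\alpha n})^j\qquad(1\le j\le\gamma n/8). \tag{21}$$

Take $j=\lfloor\gamma n/8\rfloor$. If $T\le2^{\alpha n/2}$ and $Q\le\alpha nj/4$, the right side is $2^{-\Omega(n)}$. Since $\alpha nj/4=\Omega(n^2)$, this proves Theorem 1.2(d).

## 6 Linear-copy recovery below the hashing bound

Let $\pi_S$ be the law of $e+S\in V/S$ for $e\sim\nu^{\otimes n}$. The eigenstates $W_x\psi W_x$ of $\rho_\psi$ are indexed by $x+S\in V/S$, and $\pi_S$ lists their eigenvalues. To obtain $O(n)$ copies we need a separation from each competing state that grows with its distance from the target.

**Lemma 6.1** (No approximate invariance)**.** *If $H(\nu)<1$, there is $c_0>0$ such that, with probability $1-2^{-\Omega(n)}$ over $S$, both of the following hold.*

1. *For every nonzero $z\in V/S$, $F(\pi_S,\pi_S(\cdot+z))\le2^{-c_0}$.*
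2. *For every subspace $B\le V/S$ and every law $\pi'$ invariant under translation by $B$, $F(\pi_S,\pi')\le2^{-c_0\dim B}$.*

*Proof.* Choose $\zeta>0$ with $H(\nu)<1-\zeta$. Let $\tilde\nu$ be $\nu^{\otimes n}$ restricted to points of mass at least $2^{-(1-\zeta)n}$. By Hoeffding's inequality, the deleted mass is $2^{-\Omega(n)}$. Put

$$A(v)=\sum_e\sqrt{\tilde\nu(e)\tilde\nu(e+v)},\qquad b=\max_{u\ne0}F(\nu,\nu(\cdot+u)).$$

We have $b<1$, since invariance under a nonzero shift would force $H(\nu)\ge1$. Also $A(v)\le b^{|v|}$, and Cauchy–Schwarz gives $\sum_vA(v)=\big(\sum_e\sqrt{\tilde\nu(e)}\big)^2\le2^{(1-\zeta)n}$.

For $x\in V$, let $M_x$ be the sum of $A(v)$ over $v\in x+S$ with $|v|\ge n/20$. Expand $\mathbb EM_x^k$ as a sum over $k$ vectors required to lie in $S$, and sum one vector at a time. At most $2^k$ choices lie in the span of the earlier vectors. Any other choice lies in $S$ with conditional probability at most $2^{k-n}$. Hence

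$$\mathbb EM_x^k\le\big(2^kb^{n/20}+2^{k-\zeta n}\big)^k\le2^{k(k+1)-2c_1nk}$$

for a constant $c_1>0$ independent of $k$. Take $k=\lceil3/c_1\rceil$. By Markov's inequality and a union bound over the $4^n$ vectors $x$, all $M_x$ are at most $2^{-c_1n}$, except with probability $O(2^{-n})$. Assume this event and $\mathcal G$.

Let $w(z)$ be the least weight in the coset $z$, and put $F_z=F(\pi_S,\pi_S(\cdot+z))$. Replacing $\nu^{\otimes n}$ by $\tilde\nu$ changes $F_z$ by at most twice the square root of the deleted mass. After that replacement, subadditivity of the square root bounds it by $\sum_{v\in z}A(v)$. On $\mathcal G$, a coset has at most one vector of weight below $n/20$. Thus $F_z\le b^{w(z)}+2^{-c_2n}$ for a constant $c_2>0$.

Choose $\theta$ with $\max(b,2^{-c_2/2})<\theta<1$. For $1\le w\le n$ and large $n$, we have $b^w+2^{-c_2n}\le(b/\theta+2^{-c_2n/2})\theta^w\le\theta^w$. Therefore

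$$F_z\le\theta^{w(z)}\quad\text{for all }z\in V/S. \tag{22}$$

This gives the first claim.

For the second, let $d=\dim B\ge1$, and let $P_B$ be the orthogonal projection onto $B$-invariant functions. It fixes $\sqrt{\pi'}$, so

$$F(\pi_S,\pi')^2\le\|P_B\sqrt{\pi_S}\|_2^2=2^{-d}\sum_{z\in B}F_z.$$

Let $U$ be the set of $v\in V$ with $v+S\in B$ and $|v|\le d/50$. Two elements of $U+U$ differ in at most $2d/25<n/10$ sites. So $U+U$ maps injectively into $B$, and $|U+U|\le2^d$.

The function $y\mapsto\sum_{v\in U}(-1)^{v\cdot y}$ on $\mathbb F_2^{2n}$ has degree at most $d/25$. By Proposition 2.3, at most $9^{d/25}|U|^2$ quadruples from $U$ sum to zero. By Cauchy–Schwarz, at least $|U|^4/|U+U|$ do. Hence $|U|\le2^{d/2}3^{d/25}\le2^{0.6d}$. Now (22) gives

$$F(\pi_S,\pi')^2\le\min\Big\{\frac{1+\theta}2,\ 2^{-0.4d}+\theta^{d/50}\Big\}.$$

For a small enough constant $c_0$, this is at most $2^{-2c_0d}$ for every $d\ge1$. □

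For another Lagrangian $S'$, put $B=(S+S')/S$ and call $d=\dim B$ its distance from $S$. There are at most $2^{nd}$ choices of $S\cap S'$, and then $2^{d(d+1)/2}$ choices of $S'$. So at most $2^{2nd}$ Lagrangians lie at distance $d$, and each carries $2^n$ states.

*Proof of Theorem 1.2(b).* Call $\psi$ good if its Lagrangian satisfies Lemma 6.1. Fix a good $\psi$ and any $\psi'\ne\psi$. To bound their noisy fidelity, measure both states in the eigenbasis of $S$. The state $\rho_\psi$ gives $\pi_S$. If $S'=S$, then $\rho_{\psi'}$ gives a nonzero translate of $\pi_S$. Otherwise it gives a $B$-invariant law, because $\rho_{\psi'}$ is invariant under conjugation by $W_v$ for $v\in S'$. Thus

$$F(\rho_\psi,\rho_{\psi'})\le2^{-c_0\max(1,d)}.$$

Store $T=\lceil5n/c_0\rceil$ copies and apply the pretty good measurement for the uniform ensemble of good states. By Proposition 2.2, its average error on that ensemble is at most

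$$2^{n-c_0T}+\sum_{d\ge1}2^{n+2nd-c_0dT}\le2^{-n}.$$

The target is good with probability $1-2^{-\Omega(n)}$, and the memory is $O(n^2)$ qubits. □

*Proof of Theorem 1.2(a).* Since $H(\nu)\le H(\nu*\nu)<1$, Lemma 6.1 applies to both laws. Assume its conclusions for both, with a common constant $c_0$.

A Bell measurement on $\sigma\otimes\sigma'$ returns $x\in V$ with probability $2^{-n}\mathrm{Tr}(W_x\sigma W_x\sigma'^{\mathsf T})$. Transposition multiplies each $W_v$ by a fixed sign. On $\psi\otimes\psi$, the outcome is therefore uniform on a coset $x_S+S$ that depends only on $S$. The two noise errors are added to this outcome.

The resulting law $\mathcal B_S$ is $S$-invariant, and its image in $V/S$ is a translate of the syndrome law for $\nu*\nu$. The image of $\mathcal B_{S'}$ in $V/S$ is $B$-invariant. Translating both images, Lemma 6.1 gives $F(\mathcal B_S,\mathcal B_{S'})\le2^{-c_0d}$. Maximum likelihood on $T=\lceil5n/c_0\rceil$ Bell outcomes finds $S$, except with probability at most $\sum_{d\ge1}2^{2nd-c_0dT}\le2^{-n}$.

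Then measure $T$ further copies separately in the eigenbasis of $S$. The $2^n$ sign choices give the $2^n$ translates of $\pi_S$, so maximum likelihood errs with probability at most $2^{n-c_0T}$. At most one copy is ever stored. □

## 7 Two standard lower bounds

The remaining parts use familiar second-moment arguments [9, 21].

*Proof of Theorem 1.2(c).* The law of $\psi$ is invariant under Pauli conjugation, so the coefficients of distinct Paulis in (5) are uncorrelated. For any state $\phi$,

$$\mathbb E|2^n\mathrm{Tr}(\phi\Delta)|^2\le2^{-n}\sum_{v\ne0}\lambda^{2|v|}(\mathrm{Tr}\,\phi W_v)^2.$$

Let the random set $A$ contain each site independently with probability $\lambda^2$. The last sum is at most $\mathbb E_A[2^{|A|}\mathrm{Tr}\,\phi_A^2]\le(1+\lambda^2)^n$, where $\phi_A$ is the reduced state. Use (20) with $j=1$, stop the learner as in Section 5, and apply Lemma 2.4. This gives

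$$\mathrm{Adv}\le T\,2^Q\Big(\frac{1+\lambda^2}2\Big)^{n/2}.$$

The claim follows because $\lambda<1$. □

*Proof of Theorem 1.2(e).* Choose $\zeta>0$ with $H(\nu)>1+\zeta$. Restrict $\nu^{\otimes n}$ to points of mass at most $2^{-(1+\zeta)n}$. The retained mass is $a=1-2^{-\Omega(n)}$. Let $\tilde\pi$ be its image in $V/S$. Two distinct errors share a coset with probability at most $2^{-n}$, so

$$\mathbb E\|\tilde\pi-a\,\mathrm{Unif}\|_1^2\le2^n\,\mathbb E\sum_z\tilde\pi(z)^2-a^2\le2^{-\zeta n}.$$

Thus $\mathbb E\|\Delta\|_1\le2^{-\zeta n/2}+2(1-a)=2^{-\Omega(n)}$. Every learner has $\mathrm{Adv}\le T\,\mathbb E\|\Delta\|_1$. □

This completes the proofs of Theorems 1.2 and 1.1.

## 8 Scope and verification

The theorems concern copies and quantum memory. Both learners range over all candidate stabilizers, and no efficient running time is claimed. Noise acts on the input copies, while the learner's operations and memory are ideal.

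The lower bounds hold for a random target, and hence also in the worst case. The upper bounds must exclude some targets, by [3]. We do not treat the critical rates $p=p_B$ and $p=p_H$, or determine the leading constants in the memory bounds. For general Pauli noise, the order of the memory remains open when $J(\nu)\le1\le H(\nu*\nu)$. For depolarizing noise, that set is the single point $p_B$.

Apart from textbook facts, the external inputs are Propositions 2.1–2.3. No computer search or simulation is used. The few numerical comparisons, in (7) and Lemmas 3.2 and 6.1, are direct evaluations of logarithms and square roots.
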